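# Sensing noise in Bayesian compressed sensing over finite fields: limits for arbitrary sensing matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sink observes $M$ noisy linear combinations, over a finite field, of $N$ noisy readings of a source. Random matrices convey all the readings, sensing noise included, once $M/N$ exceeds a known ratio $R_0$. This paper asks when a designed matrix can do better.

For irreducible aperiodic Markov sources and a sensing channel with positive entries, matching the symbol error probability of the uncompressed readings requires the ratio $R_0$ for every matrix. This holds when the field is prime or the sensing noise is symmetric, provided the MAP rule is non-constant and its ties are nowhere dense. For any stationary ergodic source under symmetric sensing noise, with the posterior of each symbol as the target, $R_0$ is optimal above a critical noise level and can be beaten below it. The largest gain at ratios below one is determined for the binary field, and for all fields without communication noise. Over every non-prime field, an example with exact recovery beats $R_0$ by an unbounded factor.

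## I. Introduction

Bayesian compressed sensing estimates a random vector from a small number of linear measurements. Its finite-field version models data collection by linear network coding. Each sensor quantizes its reading to an element of $\mathbb F_Q$, and the network delivers linear combinations of the readings to a sink.

Error exponents for memoryless sources were derived in [2], and sparse matrices were studied in [3]. Li, Bassi and Kieffer [1] treat a stationary ergodic source $\Theta$ and two kinds of noise. *Sensing noise* turns $\Theta$ into readings $x$, and *communication noise* $u$ corrupts the measurements. They find that exact recovery requires $\mathcal H(\Theta\mid x)=0$, in which case their threshold for $M/N$ equals
$$R_0=\frac{\mathcal H(x)}{C_u},\qquad C_u=\log Q-H(p_u).\tag{1}$$
The network thus pays for the whole entropy of the sensing noise, which the sink does not want.

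Whether this cost is avoidable is not settled by [1], for two reasons. First, the converse in [1] makes no use of the law of the matrix $A$, but relies on the inequality $H(x^N\mid y,A)\le H(\Theta^N\mid\hat\Theta^N)$. This inequality fails for general matrices, as Proposition 6 shows. Second, exact recovery of a source of positive entropy rate is impossible under the sensing noise of [1, Fig. 4], however large $M$ is (Proposition 1). For such noise, the meaningful goal is to estimate each symbol as well as the uncompressed readings allow.

This work studies that goal for arbitrary matrices and obtains three kinds of results.

1. For memoryless and Markov sources, under the hypotheses of Proposition 2, no matrix improves on $R_0$. A nonlinear encoder can be better by an unbounded factor.
2. For every stationary ergodic source under symmetric sensing noise, we decide whether $R_0$ is the optimal ratio for reproducing the symbol posteriors, at all noise levels but at most one (Propositions 3 and 4).
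3. In two regimes where $R_0$ can be beaten, we give matching lower bounds and constructions (Propositions 5 and 6).

The closest lower bounds concern linear lossy compression of Bernoulli sources. Time sharing was shown to be optimal by Ancheta [4] in the unbiased case and by Wu [5] in general. Those results cover every distortion, for a directly observed binary memoryless source. Ours concern the smallest distortion, and allow memory, sensing noise and larger fields.

Functions that are as costly to compute as their arguments also occur in distributed source coding [6]–[8]. We borrow from [7], [8] the device of changing one symbol and decoding again. There the decoder changes its own side information, whereas here linearity lets it change the input of the encoder. The link between the periods of a function and its exact linear sketches is standard [9]. The construction in Proposition 6 uses the common-code idea of [10], [11].

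Section II sets up the problem. Section III gives necessary conditions, and Section IV gives sufficient conditions below $R_0$. Section V lists what remains open.

## II. System Model and Problem Setup

Logarithms are in base 2, $\mathcal H$ denotes an entropy rate, and $H_2$ is the binary entropy function. The space $\mathcal X=\mathbb F_Q^{\mathbb Z}$ carries the product topology and the shift $(T^n\xi)_i=\xi_{n+i}$. The sequence $e_0$ equals 1 at index 0 and vanishes elsewhere.

### A. The source model

The source $\Theta=(\Theta_n)_{n\in\mathbb Z}$ takes values in $\mathbb F_Q$ and is always stationary and ergodic. We call it *Markov* if it has finite order and its state chain is irreducible and aperiodic. This includes memoryless sources.

### B. The sensing model

The readings $x$ are the output of a memoryless channel $W$ with input $\Theta$. The channel is *positive* if all its entries are positive. It is *symmetric*, with level $0<\epsilon<1-1/Q$, if $x_n=\Theta_n+z_n$, where $z$ is iid and independent of $\Theta$, and $z_n$ takes each nonzero value with probability $\epsilon/(Q-1)$.

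The sink knows $A$ and observes
$$y=Ax^N+u,\qquad x^N=(x_1,\dots,x_N).$$
The entries of $u$ are iid with a non-uniform law $p_u$. The $M\times N$ matrix $A$ may have any law, and $A$, $u$ and $(\Theta,x)$ are independent. Any randomness used to draw $A$ may be given to the sink, since it does not change the posterior. As $I(x^N;y\mid A)\le MC_u$, one always has
$$N\mathcal H(x)\le MC_u+H(x^N\mid y,A).\tag{2}$$

### C. MAP decoding

*Exact recovery* means that $P_e=\Pr\{\hat\Theta^N\ne\Theta^N\}\to0$.

**Proposition 1 (Exact recovery, positive channel).** *If $W$ is positive, exact recovery is possible only when $\mathcal H(\Theta)=0$.*

*Proof.* Let $w$ be the least entry of $W$. The channel can be realized so that, with probability $Qw$, it ignores its input and outputs a uniform symbol. Give the sink $x^N$ and $\Theta^{N-1}$. Its error probability on $\Theta_N$ is still at least $Qw$ times the least error probability in predicting $\Theta_N$ from $\Theta^{N-1}$. If $P_e\to0$, Fano's inequality gives $H(\Theta_N\mid\Theta^{N-1})\to0$. ∎

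We therefore compare the sink with an observer of all the readings. Put
$$\pi_a(\xi)=\Pr\{\Theta_0=a\mid x=\xi\},\qquad D^*=1-\mathbb E\max_a\pi_a(x).$$
With $\hat\Theta_n$ the MAP estimate of $\Theta_n$ from $(y,A)$, define
$$\Delta_{\rm e}=\frac1N\sum_{n=1}^N\Pr\{\hat\Theta_n\ne\Theta_n\}-D^*,\qquad
\Delta_{\rm s}=\frac1N\sum_{n=1}^NH(\Theta_n\mid y,A)-H(\Theta_0\mid x).$$
Let $R_{\rm e}$ be the infimum of $\limsup M/N$ over sequences of matrices with $\Delta_{\rm e}\to0$. Define $R_{\rm s}$ in the same way from $\Delta_{\rm s}$.

The quantity $\Delta_{\rm s}$ is the mean divergence between $\pi(T^nx)$ and the sink's posterior for $\Theta_n$. Pinsker's inequality therefore gives $R_{\rm e}\le R_{\rm s}$. If $H(\Theta_0\mid x)=0$, both criteria mean a vanishing fraction of errors, and the two ratios coincide.

The next lemma is the usual random coding argument; compare [1, Prop. 3].

**Lemma 1.** *Suppose that a vector $s$ lies, with probability tending to one, in a known set of size $2^{N(h+o(1))}$. If $G$ is an independent uniform matrix with $M$ rows and $M/N\to R>h/C_u$, then $s$ is exactly recoverable from $(Gs+u,G)$.*

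*Proof.* The noise lies with probability tending to one in a set of size $2^{M(H(p_u)+o(1))}$. A pair $(s',u')$ with $s'\ne s$ explains the observation with probability $Q^{-M}$. Apply the union bound. ∎

Take $s=x^N$, using the Shannon–McMillan theorem, and approximate $\pi$ by posteriors on finite windows. This gives
$$R_{\rm e}\le R_{\rm s}\le R_0.\tag{3}$$

## III. Necessary Conditions for Optimal Estimation

### A. Memoryless and Markov sources

Consider the following two cases.

- **(a)** The source is memoryless, and $x_0$ takes every value of $\mathbb F_Q$ with positive probability.
- **(b)** The source is Markov, and $W$ is positive.

In both cases $\pi$ has a version that is continuous on $\mathcal X$; see the Appendix for (b). Let $U_a$ be the open set on which $a$ is the unique maximizer of $\pi$. Call the MAP rule *regular* if $\bigcup_aU_a$ is dense and at least two of the $U_a$ are nonempty.

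**Proposition 2 (Necessary condition, Markov sources).** *Assume (a) or (b), and that the MAP rule is regular. Assume also that $Q$ is prime or $W$ is symmetric. There is a constant $c$, depending only on the source and $W$, such that for all $N$, $M$ and $A$,*
$$MC_u\ge N\big(\mathcal H(x)-c\sqrt{\Delta_{\rm e}}\big)-c.$$
*In particular, $R_{\rm e}=R_0$.*

**Corollary 1.** *Let $Q$ be prime and $W$ positive, with any stationary ergodic source. Let $f$ be a non-constant function of finitely many coordinates. If the sink estimates $f(T^nx)$, $1\le n\le N$, with vanishing average error probability, then $\liminf M/N\ge R_0$.*

Over a prime field, then, every non-constant sliding-window statistic costs as much as the readings themselves, however small its entropy. The reason is that the sink can run its decoder on $y+Av$, the observation that the readings $x+v$ would have produced. The answers for different $v$ reveal the readings.

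**Lemma 2.** *Assume (a), or that $W$ is positive. There is $w>0$ such that, for every $v$ supported in $\{1,\dots,N\}$ and every measurable set $B$,*
$$\Pr\{(x+v,\,y+Av,\,A)\in B\}\le w^{-\|v\|_0}\Pr\{(x,y,A)\in B\}.$$

*Proof.* Let $w$ be the least value of the pmf of $x_0$ in case (a), and the least entry of $W$ otherwise. The readings are independent, conditionally on $\Theta$ in the second case. Hence the law of $x+v$ has density at most $w^{-\|v\|_0}$ with respect to that of $x$. Finally, $y+Av=A(x^N+v)+u$, and $(A,u)$ is independent of $x$. ∎

For the next two lemmas, let $(U_a)$ be any finite family of disjoint open sets with dense union $U$, and set $f=a$ on $U_a$. The set of *periods* of $f$ is
$$\mathcal D=\{d\in\mathcal X:\ f(\xi+d)=f(\xi)\text{ whenever }\xi,\ \xi+d\in U\}.$$
A word $\omega\in\mathbb F_Q^{2L+1}$ has *label* $a$ if every $\xi$ with $\xi_{-L}^L=\omega$ lies in $U_a$. A *local form* is a nonzero $\mathbb F_Q$-linear form on $\mathcal X$ that involves finitely many coordinates.

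**Lemma 3.** *Assume the hypothesis of Lemma 2, and that a local form $\chi$ vanishes on $\mathcal D$. There are constants $L$ and $c$ with the following property. For any estimators $\phi_n(y,A)$, let $\delta_n$ be the probability that $x_{n-L}^{n+L}$ has a label and that this label differs from $\phi_n$. Then, with $\delta=\frac1N\sum_{n=1}^N\delta_n$,*
$$MC_u\ge N\big(\mathcal H(x)-c\sqrt\delta\big)-c.$$

*Proof.* If $\chi(d)\ne0$, then $d$ is not a period. So $\xi\in U_a$ and $\xi+d\in U_b$ for some $\xi$ and some $a\ne b$. By openness, a finite window of coordinates forces both memberships, and the same $\xi$ serves every $d'$ that agrees with $d$ on this window. The set $\{\chi\ne0\}$ is compact. Hence one window $[-L,L]$, containing the support of $\chi$, has the following property:

> for every word $d$ with $\chi(d)\neq0$, there is a word $\xi$ such that $\xi$ and $\xi+d$ have different labels.

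Fix $L<n\le N-L$. For each word $v$, placed at positions $n-L,\dots,n+L$, the sink computes
$$b(v)=\phi_n(y+Av,A).$$
Call a word $\omega$ *consistent* if $b(v)$ is the label of $\omega+v$ whenever $\omega+v$ has a label.

Any two consistent words $\omega,\omega'$ satisfy $\chi(\omega)=\chi(\omega')$. Otherwise, apply the property above to $d=\omega'-\omega$ and take $v=\xi-\omega$. Then $b(v)$ would equal two different labels.

By Lemma 2 and a union bound over $v$, the true word $x_{n-L}^{n+L}$ is inconsistent with probability at most $(Q/w)^{2L+1}\delta_n$. The sink can therefore estimate $\chi(T^nx)$ with at most this error probability.

The $N-2L$ forms $\chi\circ T^n$ are linearly independent, since their last nonzero coefficients occupy distinct positions. Their values leave $Q^{2L}$ possibilities for $x^N$. By Fano's inequality, a symbol estimated with error probability at most $t$ has conditional entropy at most $(2+\log Q)\sqrt t$. Summing over $n$ and using concavity,
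$$H(x^N\mid y,A)\le 2L\log Q+N(2+\log Q)\sqrt{(Q/w)^{2L+1}\delta}.$$
This bound is trivial when $N\le2L$. Now apply (2). ∎

**Lemma 4.** *If $Q$ is prime and $f$ is non-constant, some local form vanishes on $\mathcal D$.*

*Proof.* The complement of $\mathcal D$ is $\bigcup_{a\ne b}(U_b-U_a)$, which is open and nonempty.

Let $d,d'\in\mathcal D$. If the open set $U_a\cap(U_b-d-d')$ is nonempty, it contains a point $\xi$ with $\xi+d\in U$, by density. Then $a=f(\xi+d)=b$. So $\mathcal D$ is closed under addition and, since $Q$ is prime, it is a subspace.

A proper closed subspace has a proper projection on some finite window. Take a nonzero linear form that vanishes on this projection. ∎

Corollary 1 follows from Lemmas 3 and 4 with $U_a=f^{-1}(a)$.

For symmetric $W$, put $\Lambda=(1-\epsilon)(Q-1)/\epsilon>1$. Bayes' rule gives
$$\pi_a(\xi)=\frac{q_a(\xi)\,\Lambda^{\mathbf 1\{\xi_0=a\}}}{\sum_bq_b(\xi)\,\Lambda^{\mathbf 1\{\xi_0=b\}}},\tag{4}$$
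where $q$ is the posterior of $\Theta_0$ given the other readings and does not depend on $\xi_0$.

**Lemma 5.** *For a Markov source, symmetric $W$ and a regular MAP rule $f$, every period $d$ has $d_0=0$.*

*Proof.* Changing one reading preserves the support of $\pi$ and changes each ratio $\pi_a/\pi_b$ by a factor of at most $\Lambda^2$. This fact and (4) hold on finite windows, and pass to the uniform limit.

Fix $d\in\mathcal D$. By Baire's theorem there is $\xi$ such that the set $O=\{\xi+v: v\text{ finitely supported}\}$ and its translate $O+d$ both lie in $U$. Since $O$ is dense, $f$ is non-constant on it.

We claim that $f$ depends on coordinate 0 within $O$. Suppose it does not. Then there are $\zeta,\zeta'\in O$ that differ at a single index $j\ne0$, with $f(\zeta)=a\ne b=f(\zeta')$. Set $\zeta_0=b$ and $\zeta'_0=a$, which changes neither decision. In passing from $\zeta$ to $\zeta'$, the change at 0 multiplies $\pi_a/\pi_b$ by $\Lambda^2$, and the change at $j$ divides it by at most $\Lambda^2$. The ratio stays above 1, contradicting $f(\zeta')=b$.

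So there is $\zeta\in O$ with $\zeta_0=0$ for which $g(t)=f(\zeta+te_0)$ is non-constant. Let $a^*$ maximize $q(\zeta)$. By (4), $g(t)\in\{t,a^*\}$ and $g(a^*)=a^*$. Every value of $g$ is thus a fixed point, and $g$ has at least two fixed points.

Let $a'$ maximize $q(\zeta+d)$. Since $d$ is a period, (4) also gives
$$g(t)=f(\zeta+d+te_0)\in\{t+d_0,\ a'\}.$$
If $d_0\ne0$, the only possible fixed point is $a'$. Hence $d_0=0$. ∎

*Proof of Proposition 2.* By Lemma 4, or by Lemma 5 with $\chi(\xi)=\xi_0$, Lemma 3 applies with $\phi_n=\hat\Theta_n$. The sequences whose central word has a label form a compact subset of $U$. On this set, the largest entry of $\pi$ exceeds all the others by some $\mu>0$. Given $x$, the estimate $\hat\Theta_n$ is independent of $\Theta$, so
$$\Pr\{\hat\Theta_n\ne\Theta_n\}-D^*=\mathbb E\big[\max_a\pi_a(T^nx)-\pi_{\hat\Theta_n}(T^nx)\big]\ge\mu\delta_n.$$
Thus $\delta\le\Delta_{\rm e}/\mu$, which proves the inequality. Together with (3), it gives $R_{\rm e}=R_0$. ∎

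### B. Stationary and ergodic sources

For a general source, $\pi$ is only measurable and the compactness argument is unavailable. A zero–one law takes its place.

**Proposition 3 (Necessary condition, ergodic sources).** *For any finite field, any stationary ergodic source and symmetric $W$, if $H(\Theta_0\mid x)>0$ then $R_{\rm s}=R_0$.*

Thus any residual uncertainty about the source, even at a very small fraction of the sensors, forces the sink to learn almost all the readings.

*Proof.* Fix a sequence of matrices with $\Delta_{\rm s}\to0$, and take the version of $\pi$ given by (4). By (2) and (3), it suffices to show that $H(x^N\mid y,A)=o(N)$.

*Step 1: recoverable events.* Let $\mathcal F$ be the class of Borel sets $B\subset\mathcal X$ for which $\mathbf 1_B(T^nx)$, $1\le n\le N$, can be estimated from $(y,A)$ with vanishing average error probability. It is closed under finite Boolean operations. By stationarity it is also closed under limits in measure, so it is a $\sigma$-field.

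By Lemma 2, $\mathcal F$ is invariant under translation by finitely supported sequences. The boundedly many indices $n$ near the ends of the block do not affect the average.

By Pinsker's inequality, $\{\pi_a>s\}\in\mathcal F$ whenever $\Pr\{\pi_a(x)=s\}=0$. Hence $\pi$ is $\mathcal F$-measurable, and so is $\pi(\cdot+te_0)$ for every $t$.

*Step 2: readings at uncertain sensors.* Let $E$ be the set on which $\pi$ is not a point mass. By hypothesis, $\Pr\{x\in E\}>0$. Define $m(\xi)=\xi_0$ on $E$, and let $m(\xi)$ be the atom of $\pi(\xi)$ off $E$.

If $0<\pi_a(\xi)<1$, then (4) shows that $t\mapsto\pi_a(\xi+te_0)$ has its unique maximum at $t=a-\xi_0$. So both $\mathbf 1_E$ and $m$ are $\mathcal F$-measurable. Put $m_n=m(T^nx)$ and $S=\{1\le n\le N:T^nx\notin E\}$. Fano's inequality gives
$$H(m^N,S\mid y,A)=o(N).\tag{5}$$
Almost surely, $x_n=m_n$ for $n\notin S$ and $x_n=m_n+z_n$ for $n\in S$.

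*Step 3: $S$ is independent of the noise.* Since $W$ is positive, deleting finitely many readings almost surely leaves the support of the posterior of $\Theta_0$ unchanged. So $\{x\in E\}$ agrees almost surely with a tail event of $x$. Given $\Theta$, the readings are independent. By Kolmogorov's zero–one law, $S$ is almost surely a function of $\Theta$, and is thus independent of $(z,u,A)$.

*Step 4: the noise is decodable at all sensors.* Let $\kappa_n$ be the least error probability in estimating $z_n$ from $(Az^N+u,A)$. Condition on a realization $\Theta=\theta$ for which $n\notin S$. Then $m_n=\theta_n+z_n$ and $y=A\theta^N+(Az^N+u)$, so every estimator of $m_n$ has conditional error probability at least $\kappa_n$.

Its unconditional error probability is therefore at least $\kappa_n\Pr\{x\in E\}$. Step 2 now forces $\frac1N\sum_n\kappa_n\to0$, whence
$$H(z^N\mid Az^N+u,A)=o(N).\tag{6}$$

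*Step 5: conclusion.* Let $A_S$ denote the columns indexed by $S$. Then $y-Am^N=A_Sz_S+u$, and (5) gives
$$H(x^N\mid y,A)\le H(z_S\mid A_Sz_S+u,A,S)+o(N).$$
For every fixed set $J$,
$$H(z_J\mid A_Jz_J+u,A)=H(z_J\mid Az^N+u,A,z_{J^c})\le H(z^N\mid Az^N+u,A).$$
By Step 3 we may average this over $J=S$, and (6) completes the proof. ∎

### C. Discussion

Consider a binary Markov source that changes value with probability $\nu\in(0,1/2)$, under symmetric sensing noise. Its posterior log-odds are
$$\ell_0+F(\ell_1+F(\ell_2+\cdots))+F(\ell_{-1}+F(\ell_{-2}+\cdots)),\qquad F(s)=\ln\frac{(1-\nu)e^s+\nu}{\nu e^s+1-\nu},$$
where $\ell_i=\pm\ln\Lambda$ according to the reading. Since $F$ is strictly increasing, changing any one reading breaks a tie. By symmetry both decisions occur, so the MAP rule is regular. Proposition 2 gives $R_{\rm e}=R_0\ge H_2(\epsilon)/C_u$ for every $\nu$.

A nonlinear encoder could estimate first and then apply Lemma 1 to the estimates. This needs a ratio of at most $(H_2(\nu)+H_2(D^*))/C_u$. As $\nu\to0$, majority voting shows that $D^*\to0$, so this ratio tends to zero. The penalty for linearity is therefore unbounded.

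In case (a), if $\Theta_0$ is a non-constant function of $x_0$, the MAP rule is regular. Proposition 2 then establishes the exact-recovery bound of [1] for all matrices over prime fields.

## IV. Sufficient Conditions below the Joint Entropy

### A. The critical noise level

A symmetric channel keeps its input with probability $\rho(\epsilon)=1-\epsilon Q/(Q-1)$, and otherwise outputs a uniform symbol. Readings at a level $\epsilon'>\epsilon$ can be simulated from those at level $\epsilon$: keep each with probability $\rho(\epsilon')/\rho(\epsilon)$, and replace the rest by uniform symbols. Hence $H(\Theta_0\mid x)$ is non-decreasing in $\epsilon$. Define
$$\epsilon_c=\sup\{\epsilon\in[0,1-1/Q):\ H(\Theta_0\mid x)=0\}.$$

**Proposition 4 (Critical noise level).** *Consider any stationary ergodic source with symmetric sensing noise.*

- *If $\epsilon>\epsilon_c$, then $\mathcal H(\Theta\mid x)>0$ and $R_{\rm s}=R_0$.*
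- *If $0<\epsilon<\epsilon_c$, then $\mathcal H(\Theta\mid x)=0$ and*
$$R_{\rm e}=R_{\rm s}\le\frac1{C_u}\Big(\mathcal H(\Theta)+\frac{\rho(\epsilon_c)}{\rho(\epsilon)}H(p_z)\Big)<R_0.$$

So in the regime $\mathcal H(\Theta\mid x)=0$ considered in [1], a given source has at most one positive noise level at which $R_0$ is the optimal ratio for a vanishing fraction of errors.

*Proof.* Let $\epsilon<\epsilon'<\epsilon_c$. Select each sensor independently with probability $\beta=\rho(\epsilon')/\rho(\epsilon)$, obtaining a set $J$. By typicality of $\Theta^N$ and $z_J$, Lemma 1 applies to $x_J$ with $h=\mathcal H(\Theta)+\beta H(p_z)$. The columns outside $J$ are set to zero.

From $x_J$ the sink simulates readings at level $\epsilon'$. At that level $\Theta_0$ is a function of the readings, so finite-window estimators have arbitrarily small error probability. Let $\epsilon'\uparrow\epsilon_c$. The last inequality holds because $\mathcal H(x)=\mathcal H(\Theta,x)=\mathcal H(\Theta)+H(p_z)$.

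Now let $\epsilon_c<\epsilon'<\epsilon$. Proposition 3 gives $R_{\rm s}=R_0$. For the entropy rate we use the chain rule as in the area theorem [15]. Let $x'$ be readings at level $\epsilon'$, and select $J$ with probability $\beta=\rho(\epsilon)/\rho(\epsilon')<1$. Then
$$H(\Theta^N\mid x^N)\ge I(\Theta^N;x'_{J^c}\mid x'_J,J)\ge(1-\beta)N\,I\big(\Theta_0;x'_0\mid (x'_i)_{i\ne0}\big).$$
Indeed, each term of the chain rule is the entropy of one reading given some of the others, minus the noise entropy. The last mutual information is positive, because the rows of the channel are distinct and $\Theta_0$ is not a function of $x'$. ∎

### B. The largest possible gain

**Proposition 5 (Best ratio at a given entropy rate).** *Let the sensing noise be symmetric. Assume that $Q=2$ or that there is no communication noise, and put $C=\log Q-H(z_1+u_1)$.*

- *Every stationary ergodic source with $H(\Theta_0\mid x)=0$ satisfies $R_{\rm e}\ge\mathcal H(\Theta)/C$.*
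- *For all $0<h<C$ and $\eta>0$, some such source has $\mathcal H(\Theta)=h$ and $R_{\rm e}\le h/C+\eta$.*

At best, then, the sensing noise acts as extra communication noise, and its entropy no longer has to be carried.

*Proof.* Fix $A$. After adding zero columns if necessary, choose $M$ columns that span its column space, forming a square matrix $B$. Write $A\Theta^N=B\vartheta$, with $\vartheta$ a function of $\Theta^N$. Then $y$ is obtained by adding independent noise to
$$y'=B(\vartheta+z')+u,$$
where $z'$ consists of $M$ sensing-noise symbols. So $I(\Theta^N;y)\le I(\vartheta;y')$.

The latter channel is additive, so a uniform $\vartheta$ maximizes the mutual information. For this choice, $\xi=\vartheta+z'$ is uniform, and $z'$ is independent of $(\xi,y')$.

Without communication noise, $I(\vartheta;y')\le I(\vartheta;\xi)=MC$. For $Q=2$, we have $H(\xi\mid y')\ge M-MC_u=MH(p_u)$. The conditional form of Mrs. Gerber's lemma [14] states that this implies $H(\xi+z'\mid y')\ge MH(u_1+z_1)$. Hence again $I(\vartheta;y')\le MC$. Averaging over $A$ and applying Fano's inequality proves the first claim.

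For the second claim, we use a theorem of Gray, Ornstein and Dobrushin [12], extended in [13]. It states that a finite-alphabet iid process whose entropy is below the capacity of a discrete memoryless channel can be reproduced across that channel with probability one, by a measurable encoder and decoder that commute with the shift.

Choose $h/C<\beta<\min\{1,h/C+\eta\}$. Consider the channel that maps $a$ to $a+z_1+u_1$ with probability $\beta$, and erases it otherwise. Its capacity is $\beta C>h$. Encode an iid process $V$ of entropy $h$ for this channel, and let $\Theta$ be the encoded process. It is stationary and ergodic.

The process $V$ is a function of the channel output, and is independent of that output given $\Theta$. So $V$ is a function of $\Theta$, and $\mathcal H(\Theta)=h$. Moreover, $\Theta$ is a function of the output, which can be simulated from $x$. Thus $H(\Theta_0\mid x)=0$.

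Finally, select each sensor with probability $\beta$, and let each row of $A$ forward one selected reading. With probability tending to one, $\beta N+o(N)$ rows suffice. The sink then sees the output of the channel above, and finite-window decoding gives $R_{\rm e}\le\beta$. ∎

### C. Exact recovery over extension fields

Let $Q=p^k$, with $p$ prime and $k\ge2$. Fix an $\mathbb F_p$-linear map $\tau:\mathbb F_Q\to\mathbb F_p$ with $\tau(1)=1$. Let the source take values in $\mathbb F_p$, and let $x_n=\Theta_n+z_n$, with $z$ independent of $\Theta$ and iid uniform on $\ker\tau$. Then $\Theta_n=\tau(x_n)$, and
$$R_0=\frac{\mathcal H(\Theta)+(k-1)\log p}{C_u}.$$

**Proposition 6 (Subgroup noise).** *In this model, suppose that all nonzero values of $u_1$ are equally likely. The optimal ratio, both for exact recovery and for a vanishing fraction of errors, is $k\mathcal H(\Theta)/C_u$.*

This is below $R_0$ whenever $\mathcal H(\Theta)<\log p$, by a factor that is unbounded as $\mathcal H(\Theta)\to0$.

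*Proof.* Take $A=GB$, where $B$ is uniform over $\mathbb F_p$ with $m=\lceil N(\mathcal H(\Theta)+\eta)/\log p\rceil$ rows, and $G$ is uniform over $\mathbb F_Q$. By Lemma 1, the sink recovers $Bx^N\in\mathbb F_Q^m$ at any ratio above $k(\mathcal H(\Theta)+\eta)/C_u$. Applying $\tau$ to each entry gives $B\Theta^N$. Lemma 1 over $\mathbb F_p$, without noise, then recovers $\Theta^N$.

For the converse, fix $A$. The channel from $\Theta^N$ to $y$ is additive, so its mutual information is largest when $\Theta^N$ is uniform on $\mathbb F_p^N$. In that case $x^N$ is uniform on $\mathbb F_Q^N$.

Let $\lambda_1,\dots,\lambda_k$ be a basis of $\mathbb F_Q$ over $\mathbb F_p$. The map $a\mapsto(\tau(\lambda_ia))_i$ is a bijection, so the $k$ vectors $\tau(\lambda_ix^N)$ are independent. Also, $(\lambda_ix^N,\lambda_iy)$ has the same law as $(x^N,y)$. Therefore
$$k\,I(\Theta^N;y)=\sum_{i=1}^kI\big(\tau(\lambda_ix^N);y\big)\le I(x^N;y)\le MC_u.$$
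Fano's inequality completes the proof. ∎

### D. Discussion and numerical examples

With a non-uniform memoryless source of full support on $\mathbb F_p$, the model of Proposition 6 falls under case (a) and has a regular MAP rule. So the conclusion of Proposition 2 holds for all regular instances of case (a) if and only if $Q$ is prime. The matrices used here lie outside the iid ensemble of [1], and we do not claim that the bound of [1] fails within that ensemble.

The support condition in (a) is also needed. Over $\mathbb F_{29}$, let $x_n=7\Theta_n+z_n$, with $\Theta_n$ a fair bit and $z_n$ uniform on $\{0,1,2\}$. The sum $x_1+2x_2$ determines $(\Theta_1,\Theta_2)$, and its entropy is at most $2+\log7<2H(x_1)$. Applying Lemma 1 to such sums gives exact recovery below $R_0$.

Table I shows the size of the gains.

**Table I.** *Compression ratios with random and designed matrices*

| Setting | $\mathcal H(\Theta)$ | $R_0$ | Designed matrices |
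|---|---|---|---|
| Binary Markov source of Section III-C, $\epsilon=\Pr\{u_1\ne0\}=0.1$, $\nu\to0$ | $\to0$ | $\to0.88$ | no gain |
| Best binary ergodic source, $\epsilon=\Pr\{u_1\ne0\}=0.1$ | 0.05 | 0.98 | 0.16 |
| Subgroup noise, $Q=256$, no communication noise | 0.10 | 0.89 | 0.10 |

## V. Conclusions and Future Work

Under the hypotheses of Propositions 2 and 3, a linear network cannot preserve optimal estimation without delivering the sensing noise as well. The ratio of [1] is then optimal over all matrices. It can be improved, by an unbounded factor, for sources that correct their own sensing errors and for noise confined to an additive subgroup.

Three cases are not settled here. The first is the level $\epsilon=\epsilon_c$ when $H(\Theta_0\mid x)=0$ at that level. The second is that of MAP rules with ties on an open set. The third is the extension of Proposition 5 to $Q>2$ with communication noise.

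## Appendix: Continuity of the Posterior

The argument is the standard one for hidden Markov chains. Let $s_n$ be the state of the source at time $n$. Choose $m$ such that all $m$-step transition probabilities are at least $\eta>0$, and let $w$ be the least entry of $W$. Put $Z_j=(s_{-jm},s_{jm})$.

Condition on $x_{-L}^L=\xi_{-L}^L$, with $L\ge km$. Then $Z_k,\dots,Z_1,\Theta_0$ is a Markov chain whose transitions do not depend on $L$. The probability of moving from $Z_{j+1}=(a,a')$ to $Z_j=(b,b')$ is proportional to
$$\alpha(a,b)\,\gamma(b,b')\,\alpha'(b',a').$$
Here $\gamma$ is the weight of the inner paths, and the weights $\alpha,\alpha'$ of the outer paths lie in $[\eta w^m,1]$.

Every row of this transition matrix therefore dominates $(\eta w^m)^2$ times one fixed probability vector. Hence the conditional laws of $\Theta_0$ for different values of $Z_k$ differ in total variation by at most $(1-(\eta w^m)^2)^{k-1}$.

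For every $L\ge km$, the posterior given $x_{-L}^L$ is an average of these laws. So the finite-window posteriors converge uniformly on $\mathcal X$. Their limit is continuous, and it is a version of $\pi$ by martingale convergence. ∎
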